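# Exact Verification of Loop-Free Continuous Probabilistic Programs with Nondeterminism Is Undecidable

Claude

*Autonomous unpublished manuscript*

### From Lebesgue to Jacobi to Hilbert

## Abstract

Deductive verification reduces questions about probabilistic loops to inequalities about their loop-free bodies. With continuous sampling these inequalities contain integrals, which Batz, Katoen, Randone and Winkler approximate by Riemann sums. We prove that once nondeterministic choice is admitted, no exact method can replace the approximation. It is coRE-complete to decide whether a loop-free program without inputs returns 1 with optimal probability at most 1/2. This holds for programs with (i) only uniform sampling, rational coin flips, *order comparisons* and *two* binary choices, or (ii) polynomial guards and *one* binary choice. With one choice fewer the value is a Kontsevich–Zagier period, so both counts are optimal if equality of periods is decidable.

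The key observation is that a choice made after a uniform sample *divides* one expected value by another. One such division suffices to represent Jacobi's theta function, whose coefficients encode Hilbert's tenth problem. It follows that, for loops with nondeterminism, checking a given invariant is undecidable, and so is deciding whether some Riemann partition verifies it. Without nondeterminism, we obtain undecidability for a single rejection-sampling loop and for the total variation distance of two loop-free polynomial programs. All undecidability results are unconditional.

## 1 Introduction

Programs that model systems under uncertainty often have two abilities. They can

1. *sample* real numbers from continuous distributions, and
2. *choose* nondeterministically between alternatives, on behalf of a controller or an adversary.

Consider loop-free programs with polynomial arithmetic. With ability (2) and discrete coin flips, expected outcomes are semi-algebraic functions, and Tarski's algorithm decides every inequality between them. With uniform sampling and no choices, the expected outcome on a rational input is a *period*, and equality of periods is conjectured to be decidable [5]. This paper shows that the two abilities together make exact verification undecidable.

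**Invariants and Riemann Sums.** In the weakest pre-expectation calculus [2], a user bounds the expected outcome of a loop by supplying an invariant. The verifier must then check one inequality about the loop body. Batz, Katoen, Randone and Winkler [1] automate this check for continuous sampling. They replace integrals by Riemann sums over $N$ cells and increase $N$ until an SMT solver succeeds. They also prove that verifying upper bounds for programs with arbitrary loops is coRE-complete, by simulating Turing machines. They propose nondeterminism, which their verifier Caesar supports for discrete programs [3], as a next step.

**Problem Statement.** The purpose of an invariant is to remove the loop, and with it the known source of undecidability. We ask whether this succeeds:

> *Is there an algorithm that decides exactly whether a given invariant is valid, for a loop-free body with continuous sampling and nondeterministic choice?*

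The answer is no. The problem has the same complexity as the original problem with loops.

**Approach.** For $B\ge 1$ we have

$$\int_0^1 \max(0,\,1-sB)\,ds=\frac1{2B}. \tag{†}$$

The integral is a uniform sample and the maximum is a choice. The quantity $B$ may itself be an expected outcome, so programs can integrate *quotients* of parametric integrals. We show that it is undecidable whether such an integral vanishes.

**Illustrative Example: A Logarithm Without Arithmetic.** Let $\mathsf{coin}$ set $\mathtt r$ to 0 or 1 with equal probability, and let $\sqcup$ choose the branch that maximizes the expected value of $\mathtt r$.

```
x :≈ unif;  s :≈ unif;
{ u :≈ unif;  v :≈ unif;
  { if (u < s) {r := 0} else {r := 1} }
    [1/2]
  { if (u < s ∧ v < x) {r := 0} else {r := 1} }
} ⊔ { coin }
```

Given $x$ and $s$, the first branch has value $\frac12+\frac12(1-s(1+x))$ and the second has value $\frac12$. By (†), the program has value

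$$\frac12+\frac14\int_0^1\frac{dx}{1+x}=\frac12+\frac{\ln 2}{4}.$$

One choice has turned polynomials into the integral of a rational function. A second choice applies the same operation to such integrals.

**Contributions.**

- **Undecidability Without Loops.** Comparing the value of a loop-free program with $1/2$ is coRE-complete. Two choices suffice with order comparisons, and one suffices with polynomial guards (Theorem 6.3). Both counts are optimal if equality of periods is decidable (Proposition 6.4).
- **Undecidability for Integrals.** It is undecidable whether $\int_{[0,1]^d}A/B=0$, where $A$ and $B\ge1$ are parametric integrals of rational functions without poles on the cube (Theorem 5.5).
- **Limits of Verification Methods.** With nondeterminism, invariant checking is coRE-complete, and the Riemann partition size needed for success has no computable bound (Theorem 7.1). Two further undecidability results hold in the choice-free language of [1] (Corollaries 7.2 and 7.3).

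**Paper Structure.** Section 2 gives an overview and Section 3 collects the classical facts we use. Section 4 defines the programs. Section 5 treats integrals of quotients, and Section 6 translates them into programs. Section 7 draws the consequences. Related work is discussed in Section 8, and Section 9 concludes. Proofs are in Appendix A.

## 2 A Bird's Eye View

### 2.1 Highlights and Comparison to Other Results

The table classifies the threshold problem for loop-free programs without inputs. *Choice depth* counts the choices along a path. *Order programs* only compare sampled values and perform no arithmetic.

| Choice depth | Order programs | Polynomial programs |
|---|---|---|
| 0 | decidable | reduces to equality of periods |
| 1 | reduces to equality of periods | **coRE-complete** |
| 2 or more | **coRE-complete** | **coRE-complete** |

**No Hidden Iteration.** The hard programs stop after a bounded number of steps, and all their variables stay in $[0,1]$. Each choice is between continuing and settling for a fair coin flip. They are therefore optimal stopping problems with at most two decisions.

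**Approximation Is the Best Possible.** Riemann sums compute the value of each of these programs to any precision (Lemma 4.2). They thus refute every false bound. By coRE-hardness, no sound, recursively enumerable proof system establishes all the true ones.

### 2.2 Limitations and Assumptions

Our lower bounds concern exact thresholds. They do not apply to bounds that hold with a known margin. We do not show that invariant checking is undecidable for choice-free bodies, and we do not decide equality of periods. The reduction contains finitely many fixed constants, which we obtain by compactness and do not write down. Its instances are far larger than practical programs.

### 2.3 Finding the Integers in a Compact Cube: A Technical Challenge

Classical undecidability proofs in analysis locate the integers as the zeros of $\sin\pi x$ on an unbounded domain [16]. Our variables are bounded, so we use integers as *exponents* instead. The series

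$$\vartheta(z,q)=\sum_{n\in\mathbb Z}z^nq^{n^2}$$

stores the graph of squaring, and contour integration imposes linear equations on its exponents.

It remains to represent $\vartheta$. It is obtained from elliptic integrals by solving four equations in turn, and nesting these solutions would seem to cost several divisions. The residue theorem avoids this. It evaluates a function at a root by integrating that function against a quotient, so all the denominators can be merged into one.

## 3 Preliminaries

### 3.1 General Notation

$\mathbb N$ includes 0, and $[\varphi]$ is the indicator of a predicate $\varphi$. *Semi-algebraic* means definable without parameters in the ordered field of reals. Such sets and functions are given by defining formulas. We fix an RE-complete set $H\subseteq\mathbb N$. Hardness refers to many-one reductions.

### 3.2 Diophantine Equations and Elliptic Functions

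**Fact 3.1.** *There are $k,\ell\ge1$, vectors $\mathbf a_j,\mathbf b_j\in\mathbb Z^\ell$, and a computable map $\mathbf c:\mathbb N\to\mathbb Z^\ell$ such that $e\in H$ if and only if the system*

$$\sum_{j=1}^k(\mathbf a_jn_j+\mathbf b_jn_j^2)=\mathbf c(e) \tag{1}$$

*has a solution $n\in\mathbb N^k$.*

This is the Davis–Putnam–Robinson–Matiyasevich theorem [6] in a normal form. Naming all subterms of a polynomial equation for $H$ gives linear equations and equations $n_1n_2=n_3$. Each of the latter is replaced by $n_4=n_1+n_2$ and $n_4^2-n_1^2-n_2^2=2n_3$, with $n_4$ fresh.

**Fact 3.2** (Jacobi; [7, Chs. XXI–XXII], [8, Ch. VII]). *There are holomorphic functions $\kappa,K,\mu$ of $\tau$ on the upper half-plane, with $\kappa\notin\{0,1\}$, $d\kappa/d\tau\ne0$ and $K\ne0$, and a function $\operatorname{sn}u$ meromorphic in $u$ and $\tau$, with the following properties. Put*

$$q=e^{i\pi\tau},\qquad \Lambda=K\mathbb Z+\tau K\mathbb Z,\qquad \Theta(u)=\vartheta(-e^{i\pi u/K},q).$$

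- *(J1) $\operatorname{sn}0=0$, $\operatorname{sn}'0=1$, and $(\operatorname{sn}')^2=(1-\operatorname{sn}^2)(1-\kappa\operatorname{sn}^2)$. The zeros of $\operatorname{sn}$ form $2\Lambda$. Its poles and critical points lie in $\Lambda$, and its poles are the zeros of $\Theta$.*
- *(J2) $\Theta$ is even, has period $2K$, and satisfies $(\Theta'/\Theta)'=\mu-\kappa\operatorname{sn}^2$.*
- *(J3) $\Theta(0)^4=(1-\kappa)(2K/\pi)^2$.*

In classical notation, $\kappa$ is the square of the modulus and $\mu=1-E/K$.

## 4 Weakest Pre-Expectations with Nondeterminism

### 4.1 Program Syntax and Semantics

We use the effective language of [1, Section 8]. Variables range over the non-negative reals. Terms are built from variables and non-negative rationals by addition, multiplication and truncated subtraction. Guards are Boolean combinations of comparisons of terms, so they can express any polynomial inequality over $\mathbb Q$.

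We add *angelic* choice $\sqcup$ and *demonic* choice $\sqcap$. The loop-free statements have the following semantics.

| $C$ | $\mathsf{wp}[C](f)$ |
|---|---|
| $\mathtt{skip}$; $\mathtt{diverge}$; $\mathtt{observe}(\varphi)$ | $f$; $0$; $[\varphi]\cdot f$ |
| $x:=E$ | $f[x/E]$ |
| $x:\approx\mathtt{unif}$ | $\int_0^1f[x/\xi]\,d\xi$ |
| $\mathtt{if}\,(\varphi)\,\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[\varphi]\,\mathsf{wp}[C_1](f)+[\neg\varphi]\,\mathsf{wp}[C_2](f)$ |
| $\{C_1\}\,[p]\,\{C_2\}$, with $p\in\mathbb Q\cap[0,1]$ | $p\,\mathsf{wp}[C_1](f)+(1-p)\,\mathsf{wp}[C_2](f)$ |
| $C_1;C_2$ | $\mathsf{wp}[C_1](\mathsf{wp}[C_2](f))$ |
| $\{C_1\}\sqcup\{C_2\}$ | $\max(\mathsf{wp}[C_1](f),\mathsf{wp}[C_2](f))$ |
| $\{C_1\}\sqcap\{C_2\}$ | $\min(\mathsf{wp}[C_1](f),\mathsf{wp}[C_2](f))$ |

Loops are interpreted by least fixed points. *Syntactic expectations* are those of [1]. They denote non-negative, locally bounded, semi-algebraic functions. An expectation $I$ is a *superinvariant* of $\mathtt{while}\,(\varphi)\,\{C\}$ with respect to $f$ if

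$$[\varphi]\cdot\mathsf{wp}[C](I)+[\neg\varphi]\cdot f\le I\qquad\text{at every state.} \tag{2}$$

**Definition 4.1.** Fix a result variable $\mathtt r$.

- A program is *closed* if, on every path, each variable is written before it is read and $\mathtt r$ is written. Its *value* $\operatorname{val}(C)$ is the constant $\mathsf{wp}[C](\mathtt r)$.
- An *order program* is a loop-free program built from $\mathtt r:=0$, $\mathtt r:=1$ and sampling statements by sequencing, coin flips, choices, and conditionals with guards $x<y$. The variable $\mathtt r$ is never sampled or compared.
- The *choice depth* is the largest number of statements $\sqcup$ or $\sqcap$ on a syntactic path. Coin flips do not count as choices. △

### 4.2 Riemann Weakest Pre-Expectations

As in [1], $\underline{\mathsf{wp}}^N$ and $\overline{\mathsf{wp}}^N$ replace each integral by the lower and upper sum over the closed cells $[j/N,(j+1)/N]$. All other rules are unchanged. A $\overline{\mathsf{wp}}^N$-*superinvariant* satisfies (2) with $\overline{\mathsf{wp}}^N$ in place of $\mathsf{wp}$. The next lemma extends the loop-free convergence result of [1] to choices.

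**Lemma 4.2.** *Let $C$ be loop-free and let $f$ be a syntactic expectation. Then*

$$\underline{\mathsf{wp}}^N[C](f)\le\mathsf{wp}[C](f)\le\overline{\mathsf{wp}}^N[C](f).$$

*The two outer functions are semi-algebraic, have computable defining formulas, and converge pointwise to the middle one as $N\to\infty$.*

## 5 Integrals of Quotients

### 5.1 Counting Divisions

**Definition 5.1.** Let $E\subseteq\mathbb C^n$ be compact, and put $\mathcal L_0(E)=\mathbb Q(i)[z_1,\dots,z_n]$. The class $\mathcal L_{j+1}(E)$ consists of the functions that have, on a neighbourhood of $E$, the form

$$\int_{[0,1]^m}\frac{A(z,t)}{B(z,t)}\,dt .$$

Here $m\ge0$, the functions $A,B$ belong to $\mathcal L_j(E\times[0,1]^m)$, and $B$ has no zero on $E\times[0,1]^m$.

We write $\mathcal L_j(p)$ when $E=\{p\}$. The class $\mathcal Q(p)\subseteq\mathcal L_2(p)$ consists of the quotients $A/B$ with $A,B\in\mathcal L_1(p)$ and $B(p)\ne0$. △

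All these functions are holomorphic near $E$.

**Lemma 5.2** (Closure Properties). *Let $j\in\{1,2\}$.*

1. *$\mathcal L_j(E)$ is a ring containing $\mathcal L_{j-1}(E)$, and $\pi\in\mathcal L_1(E)$. The class $\mathcal Q(p)$ is a ring. It is closed under partial derivatives and under inverting elements that do not vanish at $p$.*
2. *If $\phi\in\mathcal L_j(E)$, and $\psi$ is a rational map over $\mathbb Q(i)$ whose denominators have no zero on $E'$, with $\psi(E')\subseteq E$, then $\phi\circ\psi\in\mathcal L_j(E')$.*
3. *If $\phi(z,s)$ belongs to $\mathcal L_j(E\times\{s_0\})$ for every $s_0\in[0,1]^d$, then $\int_{[0,1]^d}\phi(z,s)\,ds\in\mathcal L_j(E)$.*
4. *Every branch of $\log z$ at $p\ne0$ belongs to $\mathcal L_1(p)$. If $f$ is a polynomial over $\mathbb Q(i)$ with $f(p)\ne0$, and $y$ is a branch of $\sqrt f$ at $p$, then $\pi/y\in\mathcal L_1(p)$.*

The following lemma lets us solve equations without paying for another division.

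**Lemma 5.3** (Substituting a Root). *Let $h\in\mathcal L_2(p,w_0)$ and $G\in\mathcal Q(p,w_0)$. Suppose that $G(p,w_0)=0$ and $\partial_wG(p,w_0)\ne0$. Let $w(z)$ be the holomorphic solution of $G(z,w)=0$ with $w(p)=w_0$. Then $h(z,w(z))\in\mathcal L_2(p)$.*

### 5.2 The Theta Function and Hilbert's Tenth Problem

**Theorem 5.4.** *If $0<|q_0|<|z_0|<1$, then $\vartheta\in\mathcal L_2(z_0,q_0)$.*

A *rational integral* on $[0,1]^d$ is a real function

$$x\mapsto\int_{[0,1]^m}\frac{a(x,t)}{b(x,t)}\,dt,\qquad a,b\in\mathbb Q[x,t],\quad b>0\text{ on }[0,1]^{d+m}.$$

It is presented by $a$ and $b$. Rational integrals form a ring, and the ring operations are computable on presentations.

**Theorem 5.5** (Undecidability for Quotients). *There are integers $d,m$, a rational $M>0$, a rational integral $B\ge1$ on $[0,1]^d$, and a computable sequence of rational integrals $A_e$ with $|A_e|\le M$, each with $m$ integration variables, such that*

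$$S_e:=\int_{[0,1]^d}\frac{A_e(x)}{B(x)}\,dx$$

*is positive if $e\in H$ and zero otherwise.*

## 6 From Quotients to Programs

Expected outcomes are non-negative, so we represent signed functions as deviations from $1/2$.

**Definition 6.1.** A program $C$ *encodes* $F:[0,1]^n\to\mathbb R$ with rational *scale* $\varepsilon>0$ if

$$\mathsf{wp}[C](\mathtt r)=\tfrac12+\varepsilon F(x)$$

at every state whose input variables $x$ lie in $[0,1]^n$. △

**Lemma 6.2** (Encoding). *Fix either kind of choice. Let $A$ and $B$ be rational integrals with $B\ge1$ and $|A|\le M$ for a given rational $M$. One can compute the following programs, together with their scales:*

1. *an order program with one choice statement that encodes $A$, and a choice-free loop-free program that encodes $A$;*
2. *a closed order program with two choice statements that encodes $\int A/B$, and a closed loop-free program with one choice statement that encodes $\int A/B$.*

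**Theorem 6.3** (Main Theorem). *Each of the problems*

$$\operatorname{val}(C)\le\tfrac12,\qquad\operatorname{val}(C)\ge\tfrac12,\qquad\operatorname{val}(C)=\tfrac12$$

*is coRE-complete for closed loop-free programs. Hardness holds for each of the following classes:*

1. *order programs with two choice statements and a fixed number of variables;*
2. *programs with polynomial guards, one choice statement, and a fixed number of sampling statements.*

*In both classes the choices can be taken all angelic or all demonic.*

A *period* in the sense of [5] is, in particular, any integral of a bounded semi-algebraic function over a cube. Kontsevich and Zagier ask for an algorithm that decides equality of periods, and their period conjecture predicts that one exists.

**Proposition 6.4** (Fewer Choices). *Let $C$ be closed and loop-free.*

1. *If $C$ is an order program of choice depth 0, then $\operatorname{val}(C)$ is a rational number computable from $C$.*
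2. *If $C$ has choice depth 0, or is an order program of choice depth 1, then $\operatorname{val}(C)$ is a period with a computable presentation.*

*Hence, if equality of periods is decidable, neither count in Theorem 6.3 can be lowered.*

## 7 Consequences for Verification

### 7.1 Verifying Invariants

**Theorem 7.1.** *Consider a loop whose loop-free body may contain choices, and syntactic expectations $f$ and $I$.*

1. *Deciding whether $I$ is a superinvariant with respect to $f$ is coRE-complete.*
2. *Deciding whether $I$ is a $\overline{\mathsf{wp}}^N$-superinvariant for some $N$ is RE-complete. It remains RE-hard on instances where $I$ is a superinvariant. In particular, no computable function of the instance bounds the least successful $N$.*

*Both lower bounds hold for a fixed $f$, a fixed $I$, and bodies with one choice statement.*

### 7.2 Programs Without Nondeterminism

Conditioning also divides. Call a choice-free closed program a *rejection sampler* if it has the form

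$$x_1,\dots,x_d:\approx\mathtt{unif};\quad \mathtt{done}:=0;\quad \mathtt r:=0;\quad \mathtt{while}\,(\mathtt{done}<1)\,\{C\},$$

where $C$ is loop-free, does not write $x$, and reads only $x$ and variables written earlier in the same iteration. Given $x$, the iterations are independent and identically distributed.

**Corollary 7.2.** *Deciding $\operatorname{val}\le\frac12$ for rejection samplers is coRE-complete. This holds even if the exit probability per iteration has a positive lower bound independent of $x$.*

**Corollary 7.3.** *Given two closed, loop-free, choice-free programs without $\mathtt{observe}$ or $\mathtt{diverge}$, a list of output variables, and $\delta\in\mathbb Q$, it is coRE-complete to decide whether the output distributions have total variation distance at most $\delta$.*

Thus $(0,\delta)$-differential privacy is undecidable for loop-free programs with one input bit, uniform sampling, polynomial guards and real outputs.

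### 7.3 Strategy Synthesis

**Corollary 7.4.** *No algorithm, given a closed order program $\{C_1\}\sqcup\{C_2\}$, always names a branch of maximal value.*

## 8 Related Work

*Hardness of Probabilistic Verification.* The closest result is the coRE-completeness theorem of Batz et al. [1], which follows Kaminski and Katoen [10] and uses loops to simulate machines. Undecidability for stochastic timed games [12] and for the distance between hidden Markov models [13] also relies on runs of unbounded length. So does the undecidability of differential privacy in [14]. That paper and [15] give exact and approximate algorithms for classes of programs with finite inputs and outputs. Ackerman, Freer and Roy [22] show that conditional distributions can be noncomputable, whereas our values are computable reals. We know of no earlier undecidability result for loop-free programs with uniform sampling and polynomial arithmetic.

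*Proof Rules and Strategies.* Loops with independent, identically distributed iterations have closed-form weakest pre-expectations [11]. Corollary 7.2 shows that, with continuous sampling, averaging such a closed form already gives an undecidable comparison. Corollary 7.4 limits exact extensions of strategy synthesis [4] to continuous sampling.

*Periods and Undecidability in Analysis.* Periods can be approximated by Riemann sums [21], and semi-algebraic volumes by differential equations [23]. Richardson [16] and Matiyasevich [6, Ch. 9] derive undecidability from oscillating functions on unbounded domains. Denef and Lipshitz [17] encode Diophantine equations in the coefficients of power series solutions of differential equations.

*Borrowed Techniques.* Counting solutions by integrating products of theta series is the starting point of the circle method [18]. Representing an implicit function by a residue is classical; compare Furstenberg's representation of algebraic series [19]. Realizing polynomials as probabilities is standard for Bernoulli factories [20]. Our contribution is to show that these tools can be combined using only one division of parametric integrals, and that one choice performs this division.

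## 9 Conclusion

With continuous sampling and nondeterminism, an invariant removes the loop but does not lower the complexity of exact verification. Two binary choices and order comparisons already give coRE-completeness. The approximation used in [1] is therefore unavoidable in this setting.

Two questions remain. First, how few samples suffice for undecidability? Our bound is fixed but very large. Second, is it undecidable whether the integral of an elementary analytic function over a cube vanishes? Our proof needs elliptic integrals in the denominator and does not answer this.

## Appendix A Proofs

### A.1 Proof of Lemma 4.2

The inequalities and the defining formulas follow by induction on $C$, since all rules are monotone and suprema and infima are first-order definable.

For convergence, fix an initial state. The states reachable from it lie in a bounded set that does not depend on $N$. We may therefore truncate $f$ and assume that it is bounded.

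Let $\mathcal U$ be the closure of the bounded non-negative semi-algebraic functions in the supremum norm. We show by induction on $C$ that, for $f\in\mathcal U$, we have $\mathsf{wp}[C](f)\in\mathcal U$ and both approximations converge uniformly. All three transformers are non-expansive in this norm.

*Sampling.* First let $f$ be semi-algebraic. By cell decomposition and monotonicity [9, Ch. 3], the function $\xi\mapsto f(\sigma[x\mapsto\xi])$ has a bounded number of monotone pieces, uniformly in $\sigma$. Its total variation on $[0,1]$ is thus at most a constant $V$. The upper and lower sums differ by at most $V/N$, so both converge uniformly and their limit lies in $\mathcal U$. Non-expansiveness extends this to all $f\in\mathcal U$.

*Sequencing.* Let $T^N$ be either approximation, and put $g=\mathsf{wp}[C_2](f)\in\mathcal U$. Then

$$\|T^N[C_1;C_2](f)-\mathsf{wp}[C_1](g)\|\le\|T^N[C_2](f)-g\|+\|T^N[C_1](g)-\mathsf{wp}[C_1](g)\|\longrightarrow0 .$$

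The remaining rules preserve $\mathcal U$ and commute with uniform limits. ∎

### A.2 Proof of Lemma 5.2

**(1)** Given $\int A/B\,dt$ and $\int A'/B'\,dt'$, use disjoint integration variables. The sum and the product then have integrands $(AB'+A'B)/(BB')$ and $AA'/(BB')$. Taking $m=0$ and $B=1$ gives the inclusion. We have $\pi=\int_0^1 4/(1+t^2)\,dt$. Differentiation under the integral sign preserves $\mathcal L_1$, and the claims about $\mathcal Q(p)$ follow from the rules for fractions.

**(2)** For $j=1$, substitute $\psi$ and clear its denominators. For $j=2$, apply this to $A$ and $B$.

**(3)** Non-vanishing on a compact set is an open condition. A representation valid near $E\times\{s_0\}$ is therefore valid near $E\times W$ for some neighbourhood $W$ of $s_0$. By compactness, $[0,1]^d$ splits into finitely many rational boxes, each with a single representation. Rescale each box to the unit cube using (2), merge the integration variables, and add using (1).

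Call a path a *polygon* if it is piecewise linear with vertices in $\mathbb Q(i)$, except that its last vertex may be one of the variables. By (2) and (3), integration along a polygon of a function that is locally in $\mathcal L_j$ gives a function in $\mathcal L_j$.

**(4)** The branch of $\log z$ is $\int d\xi/\xi$ along a polygon from 1 to $z$ that avoids 0 and winds suitably. For the second claim, take a small square $\Gamma$ with vertices in $\mathbb Q(i)$ that surrounds $y(p)$ and stays away from $-y(p)$. Near $p$,

$$\oint_\Gamma\frac{d\eta}{\eta^2-f(z)}=\frac{\pi i}{y(z)}.$$

The left side belongs to $\mathcal L_1(p)$. ∎

### A.3 Proof of Lemma 5.3

Choose a square $\Gamma$ with vertices in $\mathbb Q(i)$ and with $w_0$ in its interior. Take it so small that, for $z=p$, the representations of $h$ and $G$ are valid on the closed square, and $w_0$ is the only zero of $G(p,\cdot)$ there.

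For $z$ near $p$, Rouché's theorem shows that $w(z)$ is the only zero inside $\Gamma$ and that it is simple. By the residue theorem,

$$h(z,w(z))=\frac1{2\pi i}\oint_\Gamma h(z,w)\,\frac{\partial_wG(z,w)}{G(z,w)}\,dw .$$

At every point of $\{p\}\times\Gamma$, the factor $\partial_wG/(2\pi iG)$ belongs to $\mathcal Q$. The integrand is therefore locally in $\mathcal L_2$, and Lemma 5.2(3) applies. ∎

### A.4 Proof of Theorem 5.4

The hypothesis is invariant under $z_0\mapsto-z_0$, so it suffices to treat $\vartheta(-z,q)$.

Choose $\tau_0$ with $e^{i\pi\tau_0}=q_0$, and $u_0$ with $e^{i\pi u_0/K(\tau_0)}=z_0$. If $u_0$ belonged to $\Lambda$, then $z_0\in\pm q_0^{\mathbb Z}$, which the hypothesis excludes. By (J1), $x_0=\operatorname{sn}u_0$ is finite and $\operatorname{sn}'u_0\ne0$.

Since $d\kappa/d\tau\ne0$, we may use $\kappa$ as a local coordinate near $\kappa_0=\kappa(\tau_0)$. We regard $\tau$, $K$ and $\mu$ as functions of $\kappa$.

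**Step 1: Elliptic integrals.** Put $f(\xi)=(1-\xi^2)(1-\kappa\xi^2)$. Consider any path $\xi(t)$ that starts at 0 and avoids the roots of $f$. Let $y$ be the continuous branch of $\sqrt f$ along it with initial value 1. By (J1) and uniqueness of solutions of differential equations, $u(t)=\int_0^td\xi/y$ satisfies

$$\operatorname{sn}u(t)=\xi(t),\qquad \operatorname{sn}'u(t)=y(t).$$

In particular, this lifted path meets no pole of $\operatorname{sn}$ and hence no zero of $\Theta$.

For $\tau=\tau_0$, choose three paths in the $u$-plane from 0 to $u_0$, $4K$ and $2\tau K$, avoiding $\Lambda$ except at endpoints. Their images under $\operatorname{sn}$ avoid the roots of $f$. Replace these images by homotopic polygons $\gamma_0,\gamma_1,\gamma_2$, and let the last vertex of $\gamma_0$ be a variable $x$ near $x_0$. The polygons still avoid the roots of $f$ for $(x,\kappa)$ near $(x_0,\kappa_0)$.

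Define $u(x,\kappa)=\int_{\gamma_0}d\xi/y$. Then $u(x_0,\kappa_0)=u_0$ and $\partial_xu=1/y\ne0$. We also have

$$4K=\int_{\gamma_1}\frac{d\xi}{y},\qquad 2\tau K=\int_{\gamma_2}\frac{d\xi}{y},\qquad 4K\mu=\kappa\int_{\gamma_1}\frac{\xi^2\,d\xi}{y}.$$

The first two identities hold at $\kappa_0$ by construction. They persist nearby because their right sides are continuous in $\kappa$ and take values in the lattice $2\Lambda$ of zeros of $\operatorname{sn}$. The third follows by integrating (J2) along the lift of $\gamma_1$, since $\Theta'/\Theta$ has period $2K$.

By Lemma 5.2, $\pi$ times each of these four path integrals belongs to $\mathcal L_1$. As $K\ne0$, the functions $u,K,\tau,\mu$ belong to $\mathcal Q$.

**Step 2: The logarithm of $\Theta$.** Parametrize $\gamma_0$ by $t\in[0,1]$ and define

$$L(x,\kappa)=\frac{\mu u^2}{2}-\kappa\iint_{0\le t'\le t\le1}\frac{\xi(t')^2\,d\xi(t')}{y(t')}\,\frac{d\xi(t)}{y(t)} .$$

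Since $\Theta'(0)=0$, integrating (J2) twice along the lift gives

$$e^{L}=\Theta(u)/\Theta(0).$$

The double integral splits into one term for each pair of segments of $\gamma_0$. Each term is an integral over a square or a triangle, and the substitution $t'=tt''$ converts a standard triangle into a square. By Lemma 5.2(3) and (4), $\pi^2$ times each term belongs to $\mathcal L_1$. Hence $L\in\mathcal Q(x_0,\kappa_0)$.

**Step 3: Four equations.** Put $w_0=e^{L(x_0,\kappa_0)}$, and let $\nu_0\ne0$ be the value $\Theta(0)$ at $\tau_0$. Choose branches of the logarithm so that the following functions vanish at $(z_0,q_0,\kappa_0,x_0,\nu_0,w_0)$:

$$\begin{aligned}G_1&=\log w-L(x,\kappa), & G_2&=\nu^4-(1-\kappa)(2K/\pi)^2,\\ G_3&=\log z-i\pi\,u(x,\kappa)/K, & G_4&=\log q-i\pi\,\tau(\kappa).\end{aligned}$$

The function $G_2$ vanishes there by (J3). All four functions belong to $\mathcal Q$. The derivatives $\partial_wG_1$, $\partial_\nu G_2$, $\partial_xG_3$ and $\partial_\kappa G_4$ are nonzero at the base point.

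Start with the polynomial $\nu w$ and apply Lemma 5.3 four times.

1. Eliminating $w$ by $G_1$ gives $\nu\,\Theta(u)/\Theta(0)$.
2. Eliminating $\nu$ by $G_2$ gives $\Theta(u)$.
3. Eliminating $x$ by $G_3$ gives $\vartheta(-z,e^{i\pi\tau(\kappa)})$.
4. Eliminating $\kappa$ by $G_4$ gives $\vartheta(-z,q)$.

Every step preserves membership in $\mathcal L_2$. ∎

### A.5 Proof of Theorem 5.5

**Step 1: A series for squaring.** Let $\Gamma_z$ and $\Gamma_q$ be the positively oriented squares with vertices $(\pm1\pm i)/2$ and $(\pm1\pm i)/4$. On their product,

$$\tfrac14\le|q|<\tfrac12\le|z|<1 .$$

Put $\rho=1/8$ and $E=\{(\alpha,\beta):|\alpha|,|\beta|\le\rho\}$. Expanding both denominators in geometric series gives, near $E$,

$$T(\alpha,\beta):=\frac1{(2\pi i)^2}\oint_{\Gamma_z}\oint_{\Gamma_q}\frac{\vartheta(z,q)\,dq\,dz}{(z-\alpha)(q-\beta)}=\sum_{n\ge0}\alpha^n\beta^{n^2}.$$

By Theorem 5.4 and Lemma 5.2, $T\in\mathcal L_2(E)$.

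**Step 2: Imposing the equations.** Take the system (1). For $s\in[0,1]^\ell$ put

$$\omega_l(s)=\Big(\frac{1+is_l}{1-is_l}\Big)^4=e^{8i\arctan s_l}\qquad(1\le l\le\ell).$$

The map $\omega$ carries the measure $\prod_l\frac{4\,ds_l}{\pi(1+s_l^2)}$ to the normalized Haar measure on the unit torus. Using multi-index notation, define

$$P(s)=\prod_{j=1}^kT\big(\rho\,\omega^{\mathbf a_j},\rho\,\omega^{\mathbf b_j}\big)\prod_{l=1}^{\ell}\frac4{\pi(1+s_l^2)} .$$

The series converge absolutely and uniformly. Orthogonality of characters therefore gives

$$\int_{[0,1]^\ell}\omega^{-\mathbf c(e)}P(s)\,ds=\sum_{n\in\mathbb N^k\text{ solving }(1)}\rho^{\sum_j(n_j+n_j^2)} . \tag{3}$$

This number is positive if $e\in H$ and zero otherwise.

**Step 3: Real form.** By Lemma 5.2, $P\in\mathcal L_2([0,1]^\ell)$. Thus

$$P(s)=\int\frac{A^*(s,t)}{B^*(s,t)}\,dt,$$

where $A^*,B^*\in\mathcal L_1([0,1]^d)$ for some $d$, and $B^*$ has no zero on $[0,1]^d$. *These data do not depend on $e$.* We fix their presentations once and for all.

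On the real cube, complex conjugation preserves $\mathcal L_1$, since it only conjugates coefficients. The real part of an $\mathcal L_1$ function is a rational integral, because $\operatorname{Re}(a/b)=\operatorname{Re}(a\bar b)/|b|^2$.

Fix a rational $\eta>0$ with $\eta|B^*|^2\ge1$ on the cube, and put

$$B=\eta|B^*|^2,\qquad A_e=\eta\operatorname{Re}\big(\omega^{-\mathbf c(e)}A^*\overline{B^*}\big).$$

The number (3) is real, so it equals $\int A_e/B$.

The only factor depending on $e$ is the rational function $\omega^{-\mathbf c(e)}$, which has modulus one. Hence the $A_e$ have computable presentations, a common number of integration variables, and a common bound $M$. ∎

### A.6 Proof of Lemma 6.2

We first record four effective constructions.

**(a) Sums and multiples.** Suppose $C_1,C_2$ encode $F_1,F_2$ with scales $\varepsilon_1,\varepsilon_2$. Then

$$\{C_1\}\,[\varepsilon_2/(\varepsilon_1+\varepsilon_2)]\,\{C_2\}$$

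encodes $F_1+F_2$ with scale $\varepsilon_1\varepsilon_2/(\varepsilon_1+\varepsilon_2)$. Multiplying a function by a positive rational only changes its scale. The program $\mathsf{coin}$ encodes 0 with any scale.

**(b) Polynomials.** Consider a monomial $x_{i_1}\cdots x_{i_g}$. For each factor in turn, resample a scratch variable $u$ and test $u<x_{i_j}$. If a test fails, run $\mathsf{coin}$. If all tests succeed, set $\mathtt r:=1$.

This program encodes the monomial with scale $1/2$. Setting $\mathtt r:=0$ instead encodes its negative. By (a), every polynomial over $\mathbb Q$ is encoded by a choice-free order program.

**(c) Integration.** If $C$ encodes $F(x,t)$, then $t:\approx\mathtt{unif};C$ encodes $\int_0^1F(x,t)\,dt$.

**(d) Choice.** If $C$ encodes $F$, then $\{C\}\sqcup\{\mathsf{coin}\}$ encodes $\max(0,F)$, and $\{C\}\sqcap\{\mathsf{coin}\}$ encodes $\min(0,F)$.

Now let $B\ge1$ and $|A|\le M$. Then $A+MB\ge0\ge A-MB$, so (†) gives

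$$\begin{aligned}\frac AB&=2\int_0^1\max\big(0,\,(A+MB)(1-sB)\big)\,ds-M\\&=2\int_0^1\min\big(0,\,(A-MB)(1-sB)\big)\,ds+M .\end{aligned}\tag{4}$$

Consequently, an encoding of the product in (4) yields an encoding of $A/B$ with exactly one more choice statement, of the desired kind.

**Part (1).** Write $A=\int a/b\,dt$. Using Tarski's algorithm, rescale $a$ and $b$ so that $b\ge1$, and find a rational $M'>0$ with $|a|\le M'$ on the cube. Apply (4) to $a$ and $b$. The product in (4) is then a polynomial, so (a)–(d) give an order program with one choice statement.

For the choice-free program, sample $t$ and $u$. Set $\mathtt r:=1$ if $(2u-1)M'b<a$, and $\mathtt r:=0$ otherwise. This encodes $A$ with scale $1/(2M')$.

**Part (2).** The product in (4) is a rational integral in $(x,s)$. Encode it in either of the two ways from Part (1), apply (4), and integrate over $x$ by (c). The resulting programs are closed. ∎

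### A.7 Proof of Theorem 6.3

By Lemma 4.2, $\operatorname{val}(C)>\frac12$ holds if and only if some lower Riemann approximation exceeds $\frac12$. Likewise, $\operatorname{val}(C)<\frac12$ holds if and only if some upper approximation is below $\frac12$. Each such comparison is decidable by Tarski's algorithm, so all three problems are in coRE.

Apply Lemma 6.2(2) to $\pm A_e$ and $B$ from Theorem 5.5. In either class and for either kind of choice, we obtain programs $C_e^\pm$ with

$$\operatorname{val}(C_e^\pm)=\tfrac12\pm\varepsilon_e^\pm S_e,\qquad \varepsilon_e^\pm>0 .$$

Each of $\operatorname{val}(C_e^+)\le\frac12$, $\operatorname{val}(C_e^-)\ge\frac12$ and $\operatorname{val}(C_e^+)=\frac12$ is therefore equivalent to $e\notin H$.

The number of integration variables does not depend on $e$, and construction (b) reuses a single scratch variable. This bounds the number of variables in class (1). In class (2), construction (b) is used only for constants, so the number of sampling statements is bounded too. ∎

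### A.8 Proof of Proposition 6.4

Let $\mathcal P$ be the class of functions $\sigma\mapsto\int_{[0,1]^m}g(\sigma,t)\,dt$ with $g$ non-negative, locally bounded and semi-algebraic. By structural induction, choice-free loop-free programs map $\mathcal P$ to itself effectively. This proves (2) for depth 0.

For order programs we may restrict all variables to $[0,1]$. Call a function *orderwise polynomial* if, for each ordering of the variables other than $\mathtt r$, ties included, it agrees with a polynomial over $\mathbb Q$.

Choice-free order programs preserve this class effectively. The only nontrivial case is sampling, where the integral splits at the values of the other variables. This proves (1).

An order program of depth at most 1 maps orderwise polynomial functions into $\mathcal P$. We argue by induction.

- At a choice, both branches have depth 0. The maximum or minimum of their values is semi-algebraic.
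- In $C_1;C_2$, one part has depth 0. If it is $C_2$, it preserves orderwise polynomials. If it is $C_1$, it preserves $\mathcal P$.
- The remaining cases are immediate.

Finally, given an algorithm for equality of periods, first test whether the value equals $\frac12$. If it does not, Lemma 4.2 determines the sign of the difference. ∎

### A.9 Proof of Theorem 7.1

By Lemma 4.2, condition (2) fails at some state if and only if it fails with $\underline{\mathsf{wp}}^N$ for some $N$. For fixed $N$, both Riemann versions of (2) are decidable. This gives membership in coRE and RE, respectively.

For a closed loop-free program $C$ and a fresh variable $\mathtt{done}$, consider

$$\mathtt{while}\,(\mathtt{done}<1)\,\{C;\ \mathtt{done}:=1\},\qquad f=\mathtt r,\qquad I=\tfrac12[\mathtt{done}<1]+[\mathtt{done}\ge1]\cdot\mathtt r .$$

Then $I$ is a superinvariant if and only if $\operatorname{val}(C)\le\frac12$. It is a $\overline{\mathsf{wp}}^N$-superinvariant if and only if $\overline{\mathsf{wp}}^N[C](\mathtt r)\le\frac12$. Taking $C=C_e^+$ from class (2) proves the first claim.

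For the second claim, let $D$ sample $x$ and then $y$, and set $\mathtt r:=1$ if $x<y$ and $\mathtt r:=0$ otherwise. Then

$$\operatorname{val}(D)=\tfrac12,\qquad \overline{\mathsf{wp}}^N[D](\mathtt r)=\frac1{N^2}\sum_{j=0}^{N-1}(N-j)=\frac{N+1}{2N}>\frac12 .$$

Take $C=\{C_e^-\}\,[1/2]\,\{D\}$. Its value is at most $\frac12$, so $I$ is always a superinvariant.

- If $e\in H$, the value is below $\frac12$. By Lemma 4.2, some $N$ succeeds.
- If $e\notin H$, then $\overline{\mathsf{wp}}^N[C](\mathtt r)\ge\frac14+\frac{N+1}{4N}>\frac12$ for every $N$.

A computable bound on the least successful $N$ would therefore decide $H$. ∎

### A.10 Proof of Corollary 7.2

Membership in coRE is the upper-bound theorem of [1, Section 8].

For hardness, consider the rational integrals $W_\pm=(M+1)B\pm A_e\ge1$. Write $W_\pm=\int_{[0,1]^{m'}}R_\pm(x,t)\,dt$ with rational integrands. These integrands need not be positive, so replace them by

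$$N^{-m'}\sum_{j\in\{0,\dots,N-1\}^{m'}}R_\pm\big(x,(j+t)/N\big).$$

This leaves the integrals unchanged. By uniform continuity, the new integrands converge uniformly to $W_\pm(x)$ as $N\to\infty$. Tarski's algorithm thus finds an $N$ for which both are positive on the cube. Call them $R_\pm$ again, and compute a rational $\varepsilon>0$ with $\varepsilon(R_++R_-)\le1$.

The loop body samples $t$ and $u$ and proceeds as follows.

- If $u<\varepsilon R_+$, it sets $\mathtt r:=1$ and $\mathtt{done}:=1$.
- If $\varepsilon R_+\le u<\varepsilon(R_++R_-)$, it sets $\mathtt r:=0$ and $\mathtt{done}:=1$.
- Otherwise it does nothing.

These guards are polynomial after clearing positive denominators. The exit probability per iteration is $\varepsilon(W_++W_-)\ge2\varepsilon$. The value of the sampler is

$$\int\frac{W_+}{W_++W_-}\,dx=\frac12+\frac{S_e}{2(M+1)},$$

which is at most $\frac12$ exactly when $e\notin H$. ∎

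### A.11 Proof of Corollary 7.3

Finite unions of half-open rational boxes form an algebra that generates the Borel sets. The distance is therefore the supremum of the differences of probabilities over this algebra. Each such probability is computable by Lemma 4.2, so the problem is in coRE.

For hardness, put $F(x,s)=(A_e+MB)(1-sB)$, and compute a rational $M'\ge|F|$. By (4),

$$\int(|F|+F)=2\int\max(0,F)=S_e+M .$$

By Lemma 6.2(1), choice-free programs encode $F$ and $F+M'$. Mixing them with $\mathsf{coin}$ gives them a common scale $\varepsilon$.

Both programs of the reduction sample $(x,s)$ and a fair bit $j$, and both output $(x,s,j,\mathtt r)$. The first obtains $\mathtt r$ from $\mathsf{coin}$. The second runs the encoding of $F$ if $j=0$ and that of $F+M'$ if $j=1$. Their total variation distance is

$$\frac\varepsilon2\int|F|+\frac\varepsilon2\int(F+M')=\frac\varepsilon2\,(S_e+M+M').$$

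It is at most $\delta=\varepsilon(M+M')/2$ exactly when $e\notin H$. ∎

### A.12 Proof of Corollary 7.4

Let $H_0,H_1$ be disjoint recursively enumerable sets that no decidable set separates. Let $g_0,g_1$ be many-one reductions of these sets to $H$.

By Lemma 6.2(2), we can compute a closed order program $C_e$ that encodes

$$\int\frac{A_{g_0(e)}-A_{g_1(e)}}{B}=S_{g_0(e)}-S_{g_1(e)} .$$

Its value exceeds $\frac12$ for $e\in H_0$ and is below $\frac12$ for $e\in H_1$. An algorithm that names an optimal branch of $\{C_e\}\sqcup\{\mathsf{coin}\}$ would therefore separate $H_0$ from $H_1$. ∎
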